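# What a Fixed Width Costs: An Unbounded Dimension Gap between SpeedE and Min_SpeedE

Claude

*Autonomous unpublished manuscript*

## Abstract

SpeedE arises from the knowledge graph embedding model ExpressivE in two steps. The learnable widths are replaced by one constant $w$, giving Min_SpeedE, and two scalar slopes per relation are added. We ask how many dimensions these steps are worth when triples are ranked by score. For fixed $w$, the answer is unbounded. We give explicit one-relation graphs on $N$ entities that (1) SpeedE ranks perfectly in 24 dimensions whenever its squared distance jumps at the region boundary, as it does for almost all slopes, (2) ExpressivE ranks in 122 dimensions, and (3) Min_SpeedE and every jump-free SpeedE can rank only in $\Omega(\log N/\log\log N)$ dimensions. For Min_SpeedE this is tight up to the factor $\log\log N$: it ranks in $2^{O(d)}\log N$ dimensions every one-relation graph that SpeedE or ExpressivE ranks in $d$. All results allow arbitrary real parameters.

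## 1 Introduction

ExpressivE (Pavlović and Sallinger, 2023) represents a relation by a product of parallelograms with learnable widths. Pavlović and Sallinger (2024) call these widths redundant, because Min_SpeedE, which fixes them to a constant, still captures the seven core inference patterns. They then add two slopes to the distance function, obtaining SpeedE, and observe better predictions in low dimensions.

**Redundancy Problem.** Inference patterns depend only on regions, whereas predictions depend on scores. SpeedE and Min_SpeedE have the same regions, so patterns cannot distinguish them. We therefore ask: *if SpeedE or ExpressivE ranks a graph perfectly in $d$ dimensions, how many dimensions does Min_SpeedE need?*

Table 1: Dimensions needed to rank the graph $G_n$ of Section 4.2, which has $N=n^4$ entities.

| Model | Dimension |
|---|---|
| SpeedE with a jump | at most 24 |
| ExpressivE with two widths in $(0,1]$ | at most 122 |
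| SpeedE without a jump, fixed $w$ | $\Omega(\log N/\log\log N)$ |
| Min_SpeedE, fixed $w$ | $\Omega(\log N/\log\log N)$ and $O(\log N)$ |
| Min_SpeedE, $w\ge 19N$ | at most 202 |

**Challenge and Methodology.** Dimension lower bounds usually rest on counting or sign-rank. We need one for explicit graphs of constant sign-rank, against scores whose matrices can have full rank. We use the fact that, apart from head and tail biases, all asymmetry in these scores comes from region boundaries. We show that continuous boundaries of one common shape supply too little of it.

**Contribution.** For fixed $w$, we show that (1) no function of $d$ alone answers the question, (2) for one relation and fixed $d\geq24$, the worst case over SpeedE embeddings is $\log N$ up to a factor $O(\log\log N)$, and (3) SpeedE's advantage on our graphs is due exactly to a discontinuity that its slopes create.

**Organization.** Sections 2 and 3 cover related work and definitions. Section 4 presents the results, Sections 5 and 6 conclude, and the appendix contains the remaining proofs.

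## 2 Related Work

**Region-Based Analyses** determine which graphs and rules the regions of a model can capture (Gutiérrez-Basulto and Schockaert, 2018; Abboud et al., 2020; Charpenay and Schockaert, 2024; Bourgaux et al., 2024). For facts, regions reveal a gap of at most a factor of two between our models (Proposition 4.1).

**Ranking-Based Analyses** are closest to this paper. Wang et al. (2018) compare bilinear models by the dimension that one needs to reproduce the rankings of another. Their simulations have linear overhead, and they show that DistMult and TransE cannot rank some graphs at all. Bhattacharjee and Dasgupta (2020), Weller et al. (2025), and Gokhale et al. (2026) relate embedding dimension to sign-rank. We know of no earlier dimension separation among ExpressivE, Min_SpeedE, and SpeedE.

**Borrowed Tools.** Majority graphs are classical (McGarvey, 1953; Alon et al., 2006). We use the negative type of the $\ell_1$ metric (Schoenberg, 1938), rank arguments in the spirit of Alon and Pudlák (2003), and the device of clearing denominators of rational approximations (Beigel et al., 1995).

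## 3 Background

### 3.1 The Three Models

We consider one relation $G\subseteq E\times E$ with $|E|=N\ge2$. An embedding of dimension $d$ has $d$ coordinates $x:E\to\mathbb R$. Each coordinate carries two *bands*, whose *arguments* at a head $u$ and a tail $v$ are
$$x(u)-s\,x(v)-c\qquad\text{and}\qquad x(v)-s'x(u)-c',$$
with free slopes $s,s'$ and centers $c,c'$.

SpeedE has a width $w>0$ and distance slopes $s^{\rm in}\in[0,1]$ and $s^{\rm out}\ge s^{\rm in}$. Put
$$\mu=2s^{\rm in}w+1,\qquad m=2s^{\rm out}w+1,\qquad k=\frac{m(m-1)}2-\frac{\mu-1}{2\mu}.$$
A band with argument $z$ has squared distance
$$g(z)=\begin{cases}z^2/\mu^2,&|z|\le w,\\ (m|z|-k)^2,&|z|>w.\end{cases}$$
As in BoxE and ExpressivE, we apply this case distinction to each band separately. The *cost* $S(u,v)$ is the sum of $g$ over all $2d$ bands, and the score is $-\sqrt{S(u,v)}$.

**Min_SpeedE** is the case $s^{\rm in}=s^{\rm out}=1$. **ExpressivE** also has $s^{\rm in}=s^{\rm out}=1$, but each band has its own width.

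**The Jump.** At the boundary, the inside distance is $w/\mu$. The outside distance tends to $ew$, where
$$e=m-k/w=m(1-s^{\rm out})+s^{\rm in}/\mu. \tag{1}$$
We call $J=w^2(e^2-\mu^{-2})$ the *jump*. Min_SpeedE has $J=0$. In general, for given $w$ and $s^{\rm in}$, at most four values of $s^{\rm out}$ give $J=0$. For example, with $w=1$ and both slopes $1/2$, the distance jumps from $1/2$ to $5/4$.

### 3.2 Ranking

An embedding *ranks* $G$ if, for each head, every true tail has strictly lower cost than every false tail. Equivalently, there are thresholds $\theta(u)$ such that $S(u,v)-\theta(u)$ is negative on $G$ and positive elsewhere.

Our lower bound assumes only this. Our constructions achieve a constant threshold, so they also answer head queries perfectly.

## 4 The Price of a Fixed Width

### 4.1 Regions

A triple is *captured* if all its band arguments lie within their widths.

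**Proposition 4.1.** *For every $w>0$, the triples captured by a $d$-dimensional ExpressivE embedding of finitely many entities are exactly those captured by some $2d$-dimensional Min_SpeedE embedding.*

*Proof.* Replace each coordinate $x$ by two copies of $\varepsilon x$. Replace a band with argument $z$ and width $w'$ by bands with arguments $w+\varepsilon(z-w')$ and $-w+\varepsilon(z+w')$. For small $\varepsilon>0$, these test $z\le w'$ and $z\ge-w'$. ∎

### 4.2 SpeedE Counts Votes

Given $\nu$ linear orders on $E$, called *voters*, their *majority graph* contains $(u,v)$ if more than half of them place $v$ strictly above $u$.

**Theorem 4.2.** *Let $G$ be the majority graph of $\nu$ voters.*

*(a) For all parameters with $J\ne0$, SpeedE ranks $G$ in dimension $\nu$. Two identical voters can share a coordinate.*

*(b) ExpressivE ranks $G$ in dimension $3\nu+2$, using two widths in $(0,1]$.*

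*(c) Min_SpeedE ranks $G$ in dimension $5\nu+2$ if $w\ge3N\sqrt\nu$.*

*Proof of (a).* For a voter with position function $\pi:E\to\{1,\dots,N\}$, take $x=\varepsilon\pi$ and the argument
$$z=w-\operatorname{sign}(J)\,\varepsilon\,\bigl(\pi(v)-\pi(u)-\tfrac12\bigr).$$
Since $g$ is even, either band of $x$ can realize $g(z)$. The cost is a constant minus $|J|\cdot\mathbf 1[\pi(v)>\pi(u)]$, up to $O(\varepsilon)$. An unused band gets slope and center zero and costs $O(\varepsilon^2)$. Thus $S$ is a constant minus $|J|$ times the number of votes, up to an arbitrarily small error. ∎

**The Hard Graphs.** Let $E=\{1,\dots,n\}^4$, with components indexed modulo 4. For each $i$ and each $j\in\{1,2,3\}$, consider the window $\{i,\dots,i+j-1\}$. Define two lexicographic orders that compare first the components outside the window, then component $i$, and then the rest.

- In all components other than $i$, one order is increasing and the other is decreasing.
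- In component $i$, both are increasing if $j\ne2$ and decreasing if $j=2$.

The two votes cancel unless $u$ and $v$ agree outside the window and $u_i\neq v_i$. Use each order twice if $j\le2$ and once if $j=3$. Let $G_n$ be the majority graph of these 40 voters. They use 24 orders, so SpeedE with a jump ranks $G_n$ in dimension 24.

The *type* of a pair is the set of components in which it differs. Counting votes shows that the following pairs carry an edge in exactly one direction:

| Type | Margin for the larger $i$-th component | Edge points to the |
|---|---|---|
| $\{i\}$ | $4-4+2$ | larger $i$-th component |
| $\{i,i+1\}$ | $-4+2$ | smaller $i$-th component |
| $\{i,i+1,i+2\}$ | $2$ | larger $i$-th component |

In particular, the corners of any axis-parallel rectangle in directions $i,i+1$ form a directed 4-cycle, made of its two sides in direction $i$ and its two diagonals.

### 4.3 Without a Jump, It Cannot

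**Theorem 4.3.** *There is an absolute constant $c>0$ with the following property. If a SpeedE embedding with $J=0$ ranks $G_n$ in dimension $d$, where $n\ge2$ and $N=n^4$, then*
$$d\ \ge\ \frac{c\,\log N}{\log\log N+\log(2+w)}.$$
*In particular, this holds for Min_SpeedE.*

**Intuition.** On a suitable large set of entities, the cost is approximately a symmetric low-rank matrix, plus biases, plus creases $|X(u)-Y(v)|$ that all bend the same way. Symmetric terms and biases cancel around directed cycles, and creases almost cancel around tight ones. The cycles of $G_n$ therefore force the cost to lie near the threshold on many pairs. On these pairs, a low-rank matrix would have to cancel the creases, which we show to be impossible. ExpressivE escapes because different widths produce creases that bend in opposite directions.

### 4.4 The Bound Is Nearly Tight

**Theorem 4.4.** *If SpeedE or ExpressivE ranks a one-relation graph on $N$ entities in dimension $d$, then for every $w>0$, Min_SpeedE ranks it in dimension $2^{O(d)}\log N$.*

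**Corollary 4.5.** *Fix $w>0$.*

*(a) For fixed distance slopes, SpeedE ranks all 40-voter majority graphs in bounded dimension if and only if $J\neq0$.*

*(b) Fix $d\ge24$. Among the one-relation graphs on $N$ entities that SpeedE ranks in dimension $d$, the largest dimension needed by Min_SpeedE is $\Omega(\log N/\log\log N)$ and $O(\log N)$.*

*Proof.* Combine Theorems 4.2–4.4. If $N$ is not a fourth power, pad $G_{\lfloor N^{1/4}\rfloor}$ with entities at the bottom of every order. ∎

The width must enter Theorem 4.3. To rank $G_n$ in bounded dimension, Min_SpeedE needs $w=N^{\Omega(1)}$, and by Theorem 4.2(c) a width linear in $N$ suffices.

## 5 Conclusion

Fixing ExpressivE's widths to a constant costs at most a factor of two for capturing facts, but an unbounded factor for ranking them. On majority graphs, SpeedE's two scalars repair this loss exactly when they make the squared distance discontinuous.

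## 6 Limitations

The results concern exact representation with real parameters. The constant in Theorem 4.3 is tiny, so we make no claim about training or benchmark-sized graphs. We do not close the $\log\log N$ gap, and we do not show that the factor $2^{O(d)}$ in Theorem 4.4 is necessary.

## A Organization and Notation

Appendix B gives the remaining constructions, and Appendix C proves the lower bound. Logarithms are binary.

A function on $E\times E$ is *additive* if it has the form $a(u)+b(v)$. Any quadratic polynomial in a band's argument is a multiple of $x(u)x(v)$ plus an additive function. A band with slope zero has additive cost.

When $J=0$, we have $|e|=1/\mu$ and $k=w(m-e)$. Put $\alpha=2ek$, $\beta=m^2-e^2$, and $\varphi(\zeta)=\alpha\zeta+\beta\zeta^2$. Then
$$g(z)=e^2z^2+\varphi(z-w)\,\mathbf 1[z>w]\qquad\text{for } z\ge-w. \tag{2}$$
For Min_SpeedE, $\beta>0$ and $\alpha/\beta=2w/(m^2+1)<w$.

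## B Proofs of the Upper Bounds

**Lemma B.1.** *Let $w>0$ and $s^{\rm in}=s^{\rm out}=1$. One coordinate realizes any multiple of $y(u)y(v)$, up to an additive function. Two coordinates realize any additive function, up to a constant and an arbitrarily small error.*

*Proof.* Take the argument $z=x(u)\pm x(v)+C$, with $C$ so large that $z>w$ always holds. Its cost is $\pm2m^2x(u)x(v)$ plus an additive function. Let $x$ be a multiple of $y$, and give the other band slope zero.

To realize $a(u)$, take $x=\varepsilon a$ and the arguments $x(u)+C$ and $x(v)$, where $2m(mC-k)\varepsilon=1$. As $\varepsilon\to0$, the cost is a constant plus $a(u)+O(\varepsilon^2)$. Exchanging the bands realizes $b(v)$. ∎

Below, each coordinate uses one band, and its other band has slope zero. Two final coordinates remove all additive terms.

**Proof of Theorem 4.2(b).** For each voter put $\Delta=\pi(u)-\pi(v)$, and use two bands.

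- A band of width 1 with argument $1+\lambda(\Delta+\frac12)$ costs $\frac89\lambda|\Delta+\frac12|+O(\lambda^2)$, plus an additive function.
- A band of width $\varepsilon<1$ with argument $\sqrt\varepsilon\,\Delta$ costs $m^2\varepsilon\Delta^2-2mk\sqrt\varepsilon\,|\Delta|+O(k^2)$. Here $m=2\varepsilon+1$ and $k=\Theta(\varepsilon^2)$.

Choose $\lambda=\frac94mk\sqrt\varepsilon$, so that $k^2=o(\lambda)$ as $\varepsilon\to0$. A third coordinate cancels the multiple of $\pi(u)\pi(v)$. What remains is $\frac89\lambda(|\Delta+\frac12|-|\Delta|)+o(\lambda)$. The bracket is $-\frac12$ if the voter places $v$ strictly above $u$, and $\frac12$ otherwise. Sum over the voters, and give all other bands width 1. ∎

**Proof of Theorem 4.2(c).** For each voter use four bands with arguments $w+(w/N)y$, where $y$ is $\Delta+\frac12$, $\Delta-\frac12$, $-\Delta$, and $-\Delta$. By (2), each costs a quadratic polynomial plus
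$$\beta(w/N)^2\Bigl(y_+^2+\frac{2N}{m^2+1}\,y_+\Bigr),\qquad y_+=\max(y,0).$$
The four terms $y_+^2$ sum to $2\Delta^2+\frac12\mathbf 1[\Delta>0]+\frac14\mathbf 1[\Delta=0]$. A fifth coordinate cancels all multiples of $\pi(u)\pi(v)$. Summed over the voters, the indicator terms are at most $(\nu-1)/4$ on $G$ and at least $\nu/4$ elsewhere. The terms linear in $y_+$ are nonnegative and total at most $2\nu N^2/w^2<\frac14$. ∎

**Proof of Theorem 4.4.** *Step 1: the sign-rank is $2^{O(d)}$.* Splitting each band at its two boundaries gives
$$S-\theta=B_0+\sum_{j=1}^{4d}\mathbf 1[p_j(u)>q_j(v)]\,B_j,$$
where $B_0$ has rank at most $6d+1$ and each other $B_j$ has rank at most 3. Lower each $p_j$ slightly to remove ties. Replace each indicator by
$$\frac{\exp(\tau p_j(u))}{\exp(\tau p_j(u))+\exp(\tau q_j(v))}.$$
For large $\tau$, all signs are preserved. Multiplying by the product of the denominators gives a matrix $B$ of rank $r\le16^d(12d+1)$ that is negative on $G$ and positive elsewhere.

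*Step 2: one-directional products.* Let $A\subseteq E$, and let $\mathbf 1_{A\times A^c}$ indicate that $u\in A$ and $v\notin A$. Put $\zeta_0=w/4$ and $\zeta_1=-\alpha/\beta-w/4$. Then $\varphi(\zeta_0)=\varphi(\zeta_1)$ and $|w+\zeta_1|<w$. For a sufficiently small $y:E\to\mathbb R$, write $\xi=y(u)-y(v)$. By (2), there are two kinds of bands available.

- With $x=\frac w2\mathbf 1_A+y$, the argument $z=x(u)-x(v)+\frac34w$ is outside exactly on $A\times A^c$. It costs $z^2/m^2+\mathbf 1_{A\times A^c}\,\varphi(\zeta_0+\xi)$.
- With $x=(\zeta_1-w)\mathbf 1_A+y$, the argument $z=x(u)-x(v)+2w$ is inside on $A\times A^c$ and exceeds $w$ elsewhere. It costs $(mz-k)^2-\mathbf 1_{A\times A^c}\,\varphi(\zeta_1+\xi)$.

Let $p,q:E\to\mathbb R$ be arbitrary. We may choose $y$ independently on $A$ and $A^c$. Use the first kind twice, with $\xi=\pm\varepsilon(p(u)+q(v))$ on $A\times A^c$. Use the second kind twice, with $\xi=\pm\varepsilon(p(u)-q(v))$. Four more coordinates cancel the polynomials in $z$. Up to an additive function, the total is
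$$8\beta\varepsilon^2\,\mathbf 1_{A\times A^c}\;p(u)q(v).$$

*Step 3: covering.* Label the entities by binary strings. Let $A$ range over the $2\lceil\log N\rceil$ sets defined by the value of one bit. Every pair of distinct entities lies in some $A\times A^c$. Apply Step 2, with one common $\varepsilon$, to each $A$ and each rank-one term of $B$. This realizes a positive multiple of $\sum_A\mathbf 1_{A\times A^c}B$, which has the right signs off the diagonal and vanishes on it. A small additional term $a(u)$ sets the diagonal signs. The dimension is at most $16r\lceil\log N\rceil+2$. ∎

## C Proof of Theorem 4.3

Suppose that an embedding with $J=0$ and $K=2d$ bands ranks $G_n$. In this appendix, $O(\cdot)$ hides absolute constants. A *line* is an axis-parallel line of $E$, and a *rectangle* is an axis-parallel rectangle in some directions $i,i+1$. We use two classical facts.

- **Loomis and Whitney (1949).** If $P\subseteq E$ meets $\ell_i$ lines in direction $i$, then $|P|^3\le\prod_i\ell_i$.
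- **Kővári, Sós, and Turán (1954).** A subset of an $n\times n$ grid that does not contain the four corners of any axis-parallel rectangle has at most $2n^{3/2}$ points.

Give each band $j$ its own rescaled copy $x_j$ of its coordinate, so that its argument is $a\,x_j(u)+b\,x_j(v)+c$ with $|a|+|b|=2$. Call a function *plain* if it is a linear combination of the products $x_j(u)x_j(v)$ plus an additive function.

A plain function $L$ has rank at most $K+2$. Moreover, the sum of $L(v,u)-L(u,v)$ over the steps $(u,v)$ of a closed walk is zero. Since rectangles are directed cycles, **$S$ is not plain on any set containing a rectangle.**

### C.1 The Distance Function

If $k=0$, then $g(z)=z^2$ and $S$ is plain. Hence $k>0$ and $\alpha\neq0$. By (1), $m(s^{\rm out}-1)\le2$, so $s^{\rm out}\le3$ and $m\le6w+1$. Put
$$\gamma=\frac\beta\alpha=\frac{m+e}{2we},\qquad \delta=\frac{w}{24(w+1)^2}.$$
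Since $1/|e|=\mu\le2w+1$, we have $|\gamma|\delta\le\frac14$. We use two expansions:
$$g(w+\zeta)=\text{a quadratic polynomial}+\tfrac\alpha2\bigl(|\zeta|+\gamma\zeta|\zeta|\bigr)\qquad(|\zeta|\le\delta), \tag{3}$$
$$\bigl|\,g(z)-m^2z^2+2mk|z|\,\bigr|\le2mkw\qquad(z\in\mathbb R). \tag{4}$$
The first follows from (2). In the second, the difference is $k^2$ outside and $2mk|z|-\beta z^2$ inside. Both $k^2$ and $\beta w^2$ lie in $[0,2mkw]$.

### C.2 A Stable Set of Entities

For nonempty $P\subseteq E$, let $I_j(P)$ be the smallest interval containing $x_j(P)$. On $I_j(P)\times I_j(P)$, the argument of band $j$ ranges over an interval of length $2|I_j(P)|$. The band is

- *flat* (status 2) if the interior of this range contains neither $w$ nor $-w$;
- *narrow* (status 1) if it is not flat and the range has length at most $\delta$;
- *wide* (status 0) otherwise.

Passing to a subset never lowers a status. Let $\sigma(P)$ be the sum of the statuses, and let $\ell(P)$ be the number of lines meeting $P$.

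Section C.6 specifies an integer $M=K^{O(1)}$ that depends only on $K$. Put
$$Q=4(2M)^5,\qquad D=\lceil2Kw/\delta\rceil,\qquad T=6DQ.$$
**We assume $n\ge T^{80K}$ and derive a contradiction.** This proves the theorem. Indeed, $T\le(K(2+w))^{O(1)}$, so we obtain $\log N=O(K\log(K(2+w)))$. This gives the claimed bound if $K\le\log N$, and otherwise the bound is immediate.

Fix a nonempty $P$ that maximizes
$$\Phi(P)=T^{4\sigma(P)}\,|P|^4/\ell(P)^5.$$

**Lemma C.1.** *(a) $|P|\ge n^{3.6}$.*

*(b) On every subset of $P$ with more than $|P|/T$ points, all bands have the same status as on $P$.*

*(c) If at least half of $P$ is partitioned into parts of size at most $2|P|/Q$, then some line meets more than $M$ parts.*

*Proof.* (a) Loomis–Whitney gives $\ell(P)\ge4|P|^{3/4}$. Hence $n/4^5\le\Phi(E)\le\Phi(P)\le T^{8K}|P|^{1/4}/4^5$.

(b) Otherwise, the subset would have larger $\Phi$.

(c) Otherwise, $\sum\ell(P')\le M\ell(P)$, summing over the parts $P'$. Some part then satisfies $|P'|/\ell(P')\ge|P|/(2M\ell(P))$. Thus $\Phi(P')\ge(2M)^{-5}(Q/2)\,\Phi(P)>\Phi(P)$. ∎

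For each band $j$, sort $P$ by $x_j$, breaking ties arbitrarily. Cut it into $Q$ consecutive *classes* whose sizes differ by at most one. A *class interval* is the interval $I_j$ of a class.

**Lemma C.2 (Normal Form).** *There are a nonempty set $\mathcal A$ of bands and numbers $\kappa\ne0$ and $\eta>0$ such that, on $P\times P$,*
$$f:=\frac{S-\theta}{\kappa}=L+\Psi+R,\qquad \Psi(u,v)=\sum_{j\in\mathcal A}\psi_j\bigl(X_j(u)-Y_j(v)\bigr).$$
*Here $L$ is plain, $|R|\le\eta$, and $\psi_j(\zeta)=|\zeta|+\gamma_j\zeta|\zeta|$. For each $j\in\mathcal A$:*

1. *$X_j=a_jx_j+c_j$ and $Y_j=b_jx_j-c_j$, with $a_j,b_j>0$ and $a_j+b_j=2$.*
2. *Every class interval $I$ has length at least $2\eta$. Viewing $X_j,Y_j$ as functions of $x_j$, the difference $X_j(s)-Y_j(s')$ takes both signs for $s,s'\in I$.*
3. *$2|\gamma_j|\,|I_j(P)|\le\frac14$.*

*Proof.* Flat bands contribute plain functions. Since $|P|>2n^{3.5}$, the set $P$ contains a rectangle, so not all bands are flat. Since $g$ is even, we may assume that each narrow band crosses $w$ rather than $-w$.

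Suppose that no band is wide. Let $\mathcal A$ consist of the narrow bands, and apply (3) with $\zeta=z-w$, $\kappa=\alpha/2$, and $R=0$. By Lemma C.1(b), each such band is narrow on each of its classes. So $\zeta$ takes both signs there, and any sufficiently small $\eta>0$ works.

Otherwise, let $\mathcal A$ consist of the wide bands. Apply (4) with $\zeta=z$, $\kappa=-2mk$, and $\gamma_j=0$. Each wide band contributes at most $w$ to $|R|$. By (3), so does each narrow band. Thus we take $\eta=Kw$.

Cut a class of a wide band into $3D$ consecutive blocks of almost equal size. Each block has more than $|P|/T$ points, so the band is wide on it, and the block spans more than $\delta/2$. Each third of the class therefore spans at least $Kw$. On the middle third, the range of $z$ has $w$ or $-w$ in its interior. The outer thirds extend this range by at least $2w$ at both ends. So $z$ takes both signs on the class.

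In both cases, $\zeta$ takes both signs on two consecutive class intervals. Its two coefficients must therefore have strictly opposite signs. Negating $\zeta$ and $\gamma_j$ if necessary gives item 1. ∎

By items 2 and 3, $\psi_j$ is 2-Lipschitz on the range of its argument.

### C.3 Scales and Cells

Fix $j\in\mathcal A$, and put $H_j=X_j-Y_j$. For $u,v\in P$, write $\Delta=x_j(u)-x_j(v)$ and $\bar H=(H_j(u)+H_j(v))/2$. Item 1 gives
$$X_j(u)-Y_j(v)=\bar H+\Delta,\qquad X_j(v)-Y_j(u)=\bar H-\Delta,\qquad |\bar H-H_j(u)|\le|\Delta|. \tag{5}$$
Let $V_j(u)$ be the interval between $X_j(u)$ and $Y_j(u)$. Its midpoint is $x_j(u)$.

Call $u,v$ *$j$-separated* if their classes are neither equal nor adjacent. Item 2, applied to a class between them, shows that $V_j(u)$ and $V_j(v)$ are then disjoint. Hence $|\bar H|<|\Delta|$ and $|H_j(u)|\le2|\Delta|$.

Let $o_j(u)$ be an endpoint of $u$'s class interval nearest to $x_j(u)$. Define the *scale* $t(u)$ by
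$$t_j(u)=\max\{|x_j(u)-o_j(u)|,\ |H_j(u)|,\ \eta\},\qquad t(u)=\max_{j\in\mathcal A}t_j(u).$$
Choose a band attaining the maximum, and call it the *top band* of $u$. For $j$-separated points,
$$t_j(u)\le2\,|x_j(u)-x_j(v)|. \tag{6}$$

Two points share a *cell* if they have the same class and the same endpoint for every $j\in\mathcal A$. There are at most $(2Q)^K\le T^K$ cells. If $u'$ shares a cell with $u$ and $t(u')\le t(u)$, then $|x_j(u')-x_j(u)|\le2t(u)$ for all $j\in\mathcal A$.

### C.4 Cycles Force Small Values

Write $u\to v$ if $f(u,v)<0<f(v,u)$. On the three types of Section 4.2, these arrows are the edges of $G_n$, all reversed if $\kappa<0$.

Call $u\in P$ *good* if, for every $i$, it is a corner of a rectangle in directions $i,i+1$ whose corners all lie in $u$'s cell and have scale at most $t(u)$. Let $\mathcal B(u)$ be the union of four such rectangles, one for each $i$. Any point of $\mathcal B(u)$ reaches any other along at most six arrows.

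Within a fixed cell and a fixed plane in directions $i,i+1$, the points that fail the condition for $i$ contain no rectangle. Indeed, its corner of largest scale would satisfy the condition. So at most $8T^Kn^{3.5}$ points of $P$ are not good.

**Lemma C.3.** *Let $u$ be good and $v\in P$, and let $(u,v)$ have type $\{i\}$ or $\{i,i+1\}$. For every $u'\in\mathcal B(u)$ joined to $v$ by an arrow, including $u'=u$,*
$$|f(u',v)|+|f(v,u')|=O(K)\,t(u).$$

*Proof.* If the type is $\{i\}$, take a point of $\mathcal B(u)$ that differs from $u$ only in component $i+1$. If the type is $\{i,i+1\}$, take one that differs only in component $i+2$. This point and $u$ have opposite arrows to $v$.

Hence the arrow between $u'$ and $v$ lies on a closed directed walk of length at most eight, consisting of $v$ and a walk inside $\mathcal B(u)$. For each of its arrows $p\to q$,
$$f(q,p)-f(p,q)=|f(p,q)|+|f(q,p)|.$$
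Sum this over the walk. The function $L$ contributes zero, and $R$ contributes at most $16\eta$. Moving every vertex of the inner walk to $u$ changes the contribution of $\Psi$ by $O(K)t(u)$, and makes it zero. ∎

**Lemma C.4.** *For some $\Lambda_1=O(K^2)$ depending only on $K$, all but $(K+2)T^Kn^3$ good points satisfy $|f(u,u)|\le\Lambda_1t(u)$.*

*Proof.* Otherwise, $K+3$ exceptions share a cell and a line. Let $o$ be the vector of that cell's endpoints. The function
$$L'(u,v)=L(u,v)+\Psi(u,o)+\Psi(o,v)-\Psi(o,o)$$
is plain. By the Lipschitz bound, it differs from $f$ by $O(K)\min(t(u),t(v))$ on the cell. Consider the matrix $L'(u,v)/\sqrt{t(u)t(v)}$ on the exceptions. By Lemma C.3, its off-diagonal entries are $O(K)$. Its diagonal entries exceed $\Lambda_1-O(K)$ in absolute value. For a suitable $\Lambda_1$, it is strictly diagonally dominant and has rank $K+3$. This is impossible for a plain function. ∎

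Since $n^{0.1}\ge T^{8K}$, at least half of $P$ is good and satisfies the bound in Lemma C.4. Partition these points by their top band and their class in that band. By Lemma C.1(c), some line, say in direction $i$, meets more than $M$ parts.

Take one point of the line from each of these parts. Keep those with the most frequent top band, which we call band 1, and then keep every second one in class order. This gives a set $W$ of at least $M/(2K)$ pairwise 1-separated points. By Lemmas C.3 and C.4, enlarging $\Lambda_1$ if necessary,
$$|f(u,v)|\le\Lambda_1\min(t(u),t(v))\qquad\text{for all }u,v\in W. \tag{7}$$

### C.5 Few Points Are Far Apart

Put $\Lambda=5(K+2)(\Lambda_1+K+1)$.

**Lemma C.5.** *For no $j\in\mathcal A$ do $K+2$ points of $W$ pairwise satisfy $|x_j(u)-x_j(v)|>\Lambda\max(t(u),t(v))$.*

*Proof.* Given such points, choose a nonzero vector $(\lambda_u)$ on them that is orthogonal to the constant function and to all $K$ functions $x_l$. Write
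$$\langle F\rangle=\sum_{u,v}\lambda_u\lambda_vF(u,v),\qquad Z=\sum_u\lambda_u^2\,t(u).$$
Then $\langle L\rangle=0$. By Cauchy–Schwarz, $|F|\le\min(t(u),t(v))$ implies $|\langle F\rangle|\le(K+2)Z$.

For $l\in\mathcal A$, put $U_l(s)=\sum_{x_l(u)>s}\lambda_u$. This function vanishes almost everywhere outside $I_l(P)$. We bound the two parts of $\psi_l$ separately.

*Absolute value.* By (5), the symmetrization of $|X_l(u)-Y_l(v)|$ is $\max(|\Delta|,|\bar H|)$. This exceeds $|\Delta|$ by at most $\min(|H_l(u)|,|H_l(v)|)\le\min(t(u),t(v))$. Also,
$$|\Delta|=\int\bigl(\mathbf 1[x_l(u)>s]-\mathbf 1[x_l(v)>s]\bigr)^2ds,\qquad\text{so}\qquad\langle|\Delta|\rangle=-2\int U_l^2.$$

*Quadratic part.* As a function of $x_l(u)$ and $x_l(v)$, the term $\gamma_l\zeta|\zeta|$ has mixed second derivative at most $2|\gamma_l|a_lb_l\le2|\gamma_l|$ in absolute value. Integrating by parts in both variables and using item 3, it contributes at most
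$$2|\gamma_l|\Bigl(\int|U_l|\Bigr)^2\le2|\gamma_l|\,|I_l(P)|\int U_l^2\le\int U_l^2.$$

Summing over $l$ and including $R$ gives
$$\langle f\rangle\le-\int U_j^2+(K+1)(K+2)Z.$$
The intervals of radius $\Lambda t(u)/2$ around the values $x_j(u)$ are disjoint. On each of them, $U_j$ jumps by $|\lambda_u|$ at the center and is otherwise constant. Hence $\int U_j^2\ge\Lambda Z/4$. It follows that $\langle f\rangle<-\Lambda_1(K+2)Z$, contradicting (7). ∎

### C.6 The Contradiction

**Centers.** For each $j\in\mathcal A$, scan $W$ in order of increasing scale. Add $x_j(u)$ to a set $O_j$ of *centers* if it is more than $\Lambda t(u)$ away from all earlier centers. By Lemma C.5, $|O_j|\le K+1$. Every $x_j(u)$ with $u\in W$ lies within $\Lambda t(u)$ of $O_j$.

For $u\in W$, choose a *twin* $u'\in\mathcal B(u)$ that differs from $u$ only in component $i+1$. The values of $X_j$ and $Y_j$ at $u$ and $u'$ lie within $(\Lambda+3)t(u)$ of $O_j$.

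**A Low-Rank Matrix.** Cut $\mathbb R$ at the centers in $O_j$ and at the midpoints between consecutive centers. This gives at most $2(K+1)$ *pieces*, each having its nearest center as an endpoint.

Put $C_j(u,v)=0$ if $X_j(u)$ and $Y_j(v)$ lie in different pieces. If they lie in one piece with center $o$, put $p=X_j(u)-o$, $q=Y_j(v)-o$, and
$$C_j(u,v)=\psi_j(p)+\psi_j(-q)-\psi_j(p-q).$$
Since $pq\ge0$, the absolute values contribute $2\min(|p|,|q|)$. The quadratic parts contribute at most $2|\gamma_j||p||q|$ in absolute value. Items 1 and 2 give $|p|,|q|\le2|I_j(P)|$, so item 3 yields
$$\min(|p|,|q|)\le C_j(u,v)\le3\min(|p|,|q|). \tag{8}$$

For fixed $v$, the function $\psi_j(X_j(u)-Y_j(v))+C_j(u,v)$ is a quadratic polynomial in $X_j(u)$ on each piece. Therefore
$$F:=L+\Psi+\sum_{j\in\mathcal A}C_j=f-R+\sum_{j\in\mathcal A}C_j$$
has rank at most $r:=K+2+6K(K+1)$ on $P\times P$. We now find a nonsingular submatrix of order $r+1$.

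**Geometric Growth.** Some piece of band 1 contains the values $x_1$ of $n'\ge M/(4K(K+1))$ points of $W$. Let $o$ be its center. List these points as $u_1,\dots,u_{n'}$ by increasing $\rho_a=|x_1(u_a)-o|$.

For $a\ge2$, inequality (6) gives $t(u_a)\le2(\rho_a-\rho_{a-1})$. Also $\rho_a\le\Lambda t(u_a)$, and a whole class lies between $u_{a-1}$ and $u_a$. Hence
$$\rho_a\ge2\eta,\qquad t(u_a)\le2\rho_a,\qquad \rho_{a-1}\le\Bigl(1-\frac1{2\Lambda}\Bigr)\rho_a. \tag{9}$$

**Large Diagonal Entries.** Let $2\le a\le n'-2$. Twins share their classes. So the intervals $V_1(u_a)$, $V_1(u_{a+1})$, and $V_1(u'_{a+1})$ lie between $x_1(u_1)$ and $x_1(u_{n'})$, and hence inside the piece. The last two lie farther from $o$ than the first.

One of $X_1(u_a)$ and $Y_1(u_a)$ has distance at least $\rho_a$ from $o$. We assume that it is $X_1(u_a)$ for at least half of the indices $a$, and keep only those indices. In the other case, exchange heads and tails in what follows.

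The points $u_{a+1}$ and $u'_{a+1}$ have opposite arrows to $u_a$. So one of them, which we call $v_a$, satisfies $f(u_a,v_a)>0$. By (8) and (9),
$$F(u_a,v_a)\ge C_1(u_a,v_a)-\eta\ge\rho_a-\eta\ge\rho_a/2. \tag{10}$$

**Bounds on the Entries.** Let $a,b$ be kept indices with $a\ne b+1$. The pair $(u_a,v_b)$ has type $\{i\}$ or $\{i,i+1\}$. Apply Lemma C.3 once with the good point $u_a$, and once with the good point $u_{b+1}$, noting that $v_b\in\mathcal B(u_{b+1})$. This gives
$$|f(u_a,v_b)|=O(K)\min\bigl(t(u_a),t(u_{b+1})\bigr).$$
By (8), each $C_j(u_a,v_b)$ is at most $3(\Lambda+3)$ times the same minimum. So for some $\Lambda_2=O(K^4)$ with $\Lambda_2\ge1$, depending only on $K$,
$$|F(u_a,v_b)|\le\Lambda_2\min(\rho_a,\rho_{b+1}). \tag{11}$$

**The Determinant.** Put
$$\Gamma=(4(r+1)\Lambda_2)^{r+1},\qquad D_0=\lceil2\Lambda\ln\Gamma\rceil+2,\qquad M=4K(K+1)\bigl(2(r+1)D_0+3\bigr).$$
This $M$ depends only on $K$ and is $K^{O(1)}$, as promised. At least $(r+1)D_0$ indices were kept. Choose $r+1$ of them that are pairwise at least $D_0$ apart. By (9), $\rho_{b+1}\le\rho_a/\Gamma$ for chosen indices $b<a$.

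Consider the matrix $F(u_a,v_b)/\rho_a$ on the chosen indices. By (10), its diagonal entries are at least $\frac12$. By (11), all its entries are at most $\Lambda_2$ in absolute value, and those below the diagonal are at most $\Lambda_2/\Gamma$. Every permutation other than the identity uses an entry below the diagonal. The determinant is therefore at least
$$2^{-(r+1)}-\frac{(r+1)!\,\Lambda_2^{\,r+1}}{\Gamma}>0.$$
This contradicts $\operatorname{rank}F\le r$ and proves Theorem 4.3. ∎
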